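# Spurious Spikes in Super-Resolution: The Convergence Rate of the Conditional Gradient and Exchange Methods on Noiseless Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully corrective conditional gradient method for recovering a nonnegative measure, and the exchange method to which it is equivalent, are observed to place many spikes where the signal has none. We explain this phenomenon on noiseless data and bound its cost. For $k$ spikes observed through their Fourier coefficients up to frequency $n$, all late iterates of a nonterminating run carry at least $n-2k+1$ spurious clusters. These clusters must be located anew whenever a true spike is refined, and this destroys linear convergence. For $k\ge2$, $n\ge 6k$ and almost every signal, the error after $l$ iterations is at least $\exp(-l^{1/2+o(1)})$, if the search for each new spike has an arbitrarily small random relative error. For closely spaced spikes we show that the exponent $1/2$ is exact.

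The neighborhood variant proposed by Eftekhari and Thompson suffers the same slowdown at small radii. A change of loss removes it. With binomial weights on the Fourier coefficients, and also for sampled Gaussian windows, the spurious spikes disappear. Convergence is then linear, with a rate that depends only on $k$ and the search tolerance, and no minimum separation is needed.

## 1. Introduction

The subject of this paper is the program

$$
\min_x\; L\Big(\int_{\mathbb I}\Phi\,dx-y\Big)\quad\text{subject to}\quad x\ge 0,\quad \|x\|_{TV}\le 1. \tag{1}
$$

Here $x$ is a Borel measure on a compact set $\mathbb I$, the dictionary $\Phi:\mathbb I\to\mathbb C^m$ is smooth, and $L$ is a quadratic loss. A standard solver is the fully corrective *conditional gradient method* (CGM), which adds one point to the support in each iteration and then re-optimizes all amplitudes [2, 3].

Eftekhari and Thompson [1] proved that CGM coincides with the *exchange method* (EM) for the semi-infinite dual of Program (1), so that both have error $O(1/l)$ after $l$ iterations. They closed by observing that CGM tends to produce clusters of spurious spikes. As a remedy, they suggested enforcing the dual constraints on a $\delta$-neighborhood of the current support, and they left its analysis open.

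Linear rates have since been proved when the optimal dual certificate is nondegenerate [4, 5, 6]. These results do not cover the most basic instance of Program (1), a sparse measure observed without noise. There the optimal dual variable is zero and every dual constraint is active.

**Contribution.** We analyze CGM, EM and the neighborhood variant in this instance.

- For Fourier measurements in any dimension, spurious spikes appear for every signal on which the method does not terminate. In dimension one their number is nearly the largest possible (Theorem 1).
- In dimension one, they prevent linear convergence for almost every signal. Accuracy $\xi$ requires $(\log(1/\xi))^{2-o(1)}$ iterations, and the neighborhood variant requires $(\log(1/\delta))^{2-o(1)}$ iterations (Theorem 2). For closely spaced spikes we prove a matching upper bound for CGM (Theorem 3).
- For totally positive dictionaries, the same greedy method has no spurious spikes and converges linearly. Reweighting the loss gives the Fourier dictionary this behavior (Theorem 4 and Proposition 5).

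Theorems 1, 3 and 4 allow both exact and inexact searches for the new spike. Theorem 2 requires a small random search error, which may tend to zero with $l$. We do not prove it for a perfectly exact search.

**Outline.** Sections 2 and 3 describe the model and the algorithm. Sections 4–6 state the results. Section 7 reviews related work, Section 8 explains the underlying geometry, and Section 9 lists open questions. The proofs are in the appendices.

## 2. Motivation

In super-resolution one wishes to recover point sources

$$
\dot x=\sum_{i=1}^k a_i\delta_{\tau_i}\qquad\text{from}\qquad y=\int_{\mathbb I}\Phi\,d\dot x .
$$

The locations $\tau_i$ are distinct, and $\tau$ denotes both their tuple and their set. We assume that $a_i>0$ and $\sum_i a_i<1$, so the total variation bound in Program (1) is slack at $\dot x$. We take $L=\frac12\|\cdot\|_2^2$ throughout, since a weighted loss amounts to rescaling the coordinates of $\Phi$.

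Two dictionaries serve as examples in [1], and we study both. The *Fourier dictionary* is

$$
\Phi(t)=\big(e^{\mathrm i\langle j,t\rangle}\big)_{j\in\{-n,\dots,n\}^d},\qquad t\in\mathbb T^d,\quad \mathbb T=\mathbb R/2\pi\mathbb Z .
$$

The *Gaussian dictionary* on an interval is $\Phi(t)=(\phi(t-s_j))_{j=1}^m$, where $\phi$ is a Gaussian window and the sampling points $s_j$ are distinct.

For $d=1$ and $m\ge 2k+1$, both are Chebyshev systems that identify $\dot x$ without any separation. We will see that they behave very differently inside CGM.

## 3. Conditional Gradient and Exchange Methods

The following algorithm covers all the methods considered here.

> **Algorithm 1.**
>
> **Input:** a radius $\delta\ge0$ and tolerances $\frac12\ge\epsilon_0\ge\epsilon_1\ge\dots\ge0$.
>
> **Initialize:** $T^0=\emptyset$. For $l=0,1,\dots$:
>
> 1. Let $S^l$ be the closed $\delta$-neighborhood of $T^l$. Let $x^l$ solve Program (1) among measures supported on $S^l$, and let $v^l$ be its objective value.
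> 2. Set $q_l(t)=\operatorname{Re}\langle\Phi(t),\int\Phi\,dx^l-y\rangle$ and
> $$\alpha_l=\max\{0,\max_{S^l}(-q_l)\},\qquad g_l=\max_{\mathbb I}(-q_l-\alpha_l).$$
> Stop if $g_l\le 0$.
> 3. Set $T^{l+1}=T^l\cup\{t^{l+1}\}$, where
> $$-q_l(t^{l+1})-\alpha_l\ge(1-\epsilon_l)\,g_l. \tag{2}$$

With $\delta=0$ and $\epsilon_l=0$ this is CGM. It is also EM, since $-q_l$ is the dual polynomial and $g_l$ is the largest constraint violation [1]. With $\delta>0$ it is the primal form of the neighborhood variant of [1, Section 8]. The optimal value of Program (1) is zero, so $v^l$ is the error.

On $\mathbb T$ we model a search of finite precision as follows. A maximizer of $-q_l$ is selected by a fixed measurable rule. The *random search* draws $t^{l+1}$ uniformly from the connected component containing it of the set defined by (2), where $\epsilon_l>0$.

## 4. Spurious Spikes

Our first result shows that the observation in [1] holds for all signals. See Appendix B for the proof.

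**Theorem 1 (Spurious spikes are unavoidable).** *Consider the Fourier dictionary on $\mathbb T^d$ with $n\ge k$, and suppose that $J=(n+1)^d-k(d+1)$ is positive. There are $c>0$ and $l_0$, depending only on $n$ and $\dot x$, with the following property. In any run of Algorithm 1, at all but at most $l_0$ of the iterations with $v^l>0$, there are $J$ balls at distance at least $c$ from each other and from $\tau$, each with $x^l$-mass at least $c\sqrt{v^l}$.*

These spikes stay a fixed distance from the true ones, so merging nearby spikes does not remove them. For $d=1$ we have $J=n-2k+1$. In the limit there can be at most $n-k$ such clusters, because a nonnegative trigonometric polynomial of degree $n$ has at most $n$ distinct zeros.

## 5. Convergence Rate of CGM and EM

Our main result bounds the cost of these spikes from below. See Appendices C and D for the proof.

**Theorem 2 (Failure of linear convergence).** *Consider the Fourier dictionary on $\mathbb T$ with $k\ge2$ and $n\ge6k$. For almost every $\tau\in\mathbb T^k$ and all amplitudes, there is $C=C(n,\dot x)$ with the following property. Run Algorithm 1 with the random search, and for $M\geq 2$ put*

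$$
\xi_M=\exp\big(-C\sqrt M\,\log(M/\epsilon_M)\big).
$$

*If $\delta\le\xi_M$, then with probability at least $1-CM^{-2}$ the algorithm reaches iteration $M$ and $v^M\ge\xi_M$.*

For $\delta=0$, the Borel–Cantelli lemma gives, almost surely,

$$
v^l\ge\exp\big(-C\sqrt l\,\log(l/\epsilon_l)\big)\qquad\text{for all large }l .
$$

Thus CGM and EM do not converge linearly if $\log(1/\epsilon_l)=o(\sqrt l)$. This holds for a fixed, typical signal, even one with two well-separated spikes of equal amplitude.

For a fixed tolerance and $\delta\to0$, the theorem also shows that the neighborhood variant needs at least $c\,(\log(1/\delta)/\log\log(1/\delta))^2$ iterations, with probability tending to one.

The square root cannot be improved, as the next result shows. See Appendix E for the proof.

**Theorem 3 (Matching upper bound).** *Consider the Fourier dictionary on $\mathbb T$ with $n\ge k$. There is $\Delta_0(k,n)>0$ such that, if $\tau$ lies in an arc of length $\Delta_0$, every run of Algorithm 1 with $\delta=0$ satisfies*

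$$
v^l\le C\exp(-c\sqrt l).
$$

*Moreover, a fixed neighborhood $U$ of $\tau$ contains at most $C\log(2+1/v^l)$ of the points $t^1,\dots,t^l$. Here $c$, $C$ and $U$ depend only on $n$ and $\dot x$.*

When both theorems apply and the tolerance is fixed, we obtain almost surely

$$
v^l=\exp\big(-l^{1/2+o(1)}\big).
$$

In that case all but $O(\sqrt l\log l)$ of the first $l$ spikes fall outside $U$.

## 6. Removing the Spurious Spikes

Let $\mathbb I$ be a compact interval or $\mathbb T$, let $\Phi$ be $C^3$, and let $\tau$ lie in the interior of $\mathbb I$. We regard $\mathbb C^m$ as a real inner product space. Let $\lambda_i$ be the component of $\Phi''(\tau_i)$ orthogonal to all $\Phi(\tau_j)$ and $\Phi'(\tau_j)$, and put

$$
Q_i(t)=\operatorname{Re}\langle\lambda_i,\Phi(t)\rangle .
$$

We call $\tau$ *clean* if the $2k$ vectors $\Phi(\tau_j),\Phi'(\tau_j)$ are linearly independent, each $Q_i$ is positive off $\tau$, and $Q_i''(\tau_j)>0$ for all $i,j$.

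**Theorem 4 (Linear convergence).** *Suppose that $\tau$ is clean, and fix $\theta$ with $(1+\sqrt{\epsilon_0})/2<\theta<1$. Every run of Algorithm 1 has the following properties, with constants independent of $\delta$.*

1. *For each neighborhood $U$ of $\tau$, all but a bounded number of iterates have at most $2k$ atoms, all in $U$.*
2. *The error satisfies $v^l\le C\theta^{2l/k}$.*
3. *If $0<\delta<1$, the algorithm stops and returns $\dot x$ after at most $2k\log(1/\delta)/\log(1/\theta)+C$ iterations.*

With an exact search, the error bound falls by a factor of almost four every $k$ iterations. The separation, the amplitudes and $m$ affect only the constants.

**Proposition 5 (Clean dictionaries).**

1. *For the Gaussian dictionary with $m\ge2k+1$, every interior $\tau$ is clean.*
2. *For Fourier measurements on $\mathbb T$ with $n\ge k\ge2$ and the loss*
$$
L(z)=\frac12\sum_{|j|\le n}\binom{2n}{n+j}|z_j|^2,
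$$
*every $\tau$ other than an antipodal pair is clean.*

See Appendices F and G for the proofs. On the signals of Theorem 2, the same data and the same random search therefore give linear convergence once the loss is reweighted.

## 7. Related Work

CGM over measures was introduced in [2, 3]. For the penalized form of Program (1) with a nondegenerate certificate, Flinth, de Gournay and Weiss [4] proved eventual linear convergence when all violating local maximizers are added. Pieper and Walter [5] and Bredies et al. [6] proved linear rates with one insertion per iteration. The sliding Frank–Wolfe method terminates finitely under a similar hypothesis [7]. All these hypotheses fail in our setting.

The lower bounds that we know for conditional gradient methods concern steps without full correction, as in [8], or the worst case over dimensions, as in [9]. Theorem 2 concerns full correction on a fixed, typical super-resolution problem.

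Poon and Peyré [10] observed numerically that Frank–Wolfe keeps creating small spikes when a certain precertificate is degenerate. Our functions $Q_i$ are second-order relatives of the precertificates of Duval and Peyré [11], who also showed that the Lasso on a fine grid represents a spike by neighboring grid points.

We use several classical tools: node counts for positive quadratures [12], total positivity [13], and semialgebraic geometry [14]. The binomial weights are those of the de la Vallée Poussin kernel, whose variation-diminishing property is due to Pólya and Schoenberg [15]. The zero count in Appendix G adapts an argument of Sylvester; see [16].

## 8. Geometric Insights

Consider the Fourier dictionary on $\mathbb T$, and put

$$
\psi_s(t)=\sin\tfrac{t-s}2,\qquad W=\prod_{i=1}^k\psi_{\tau_i}^2,\qquad N=n-k .
$$

Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$, with inner product $\langle R,p\rangle_W=\frac1{2\pi}\int RpW^2\,dt$. For nonzero $u\in\mathbb R_+^k$, let $R_u$ be the solution of

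$$
\min_{R\in\mathcal T_N,\ R\ge0}\ \tfrac12\|R\|_W^2-\sum_iu_iR(\tau_i). \tag{3}
$$

The optimality conditions give a measure $\nu_u\ge0$, supported on the zeros of $R_u$, such that

$$
\langle R_u,p\rangle_W=\int p\,d\omega_u\quad\text{for all }p\in\mathcal T_N,\qquad \omega_u=\sum_iu_i\delta_{\tau_i}+\nu_u . \tag{4}
$$

In particular $R_u\ne0$, and $\omega_u$ is a positive quadrature for the weight $R_uW^2$. We use the following fact repeatedly.

**Node count.** *A positive quadrature that is exact on $\mathcal T_N$ for a nonzero, nonnegative polynomial weight has at least $N+1$ nodes.* Otherwise the product of $\psi_s^2$ over the nodes $s$ would have integral zero.

The following informal picture guides the proofs. If $\tau_i$ lies at distances $w_i^-$ and $w_i^+$ from its neighbors in $S^l$, the iterate must spread the $i$th spike with variance at least about $w_i^-w_i^+$. When the violation is small, $q_l$ is close to $WR_u$, where

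$$
u_i=\tfrac12a_iW''(\tau_i)\,w_i^-w_i^+ . \tag{5}
$$

The spurious spikes sit near the nodes of $\nu_u$. Refining a true spike changes $u$ and moves these nodes. The greedy rule returns to the true spikes only after it has located the new nodes accurately. The $j$th refinement therefore costs about $j$ iterations, and $l$ iterations buy about $\sqrt l$ refinements. For a clean $\tau$, the analogue of the constraint $R\ge0$ is inactive, and there are no nodes to locate.

## 9. Future Directions

We expect Theorem 2 to hold for the exact search and almost every signal, and Theorem 3 to hold for almost every signal. Both remain open, as does the rate in dimension $d\ge2$. The binomial weights are exponentially ill-conditioned in $n$, so it would also be useful to know how few spurious spikes a well-conditioned loss can achieve.

## References

1. A. Eftekhari and A. Thompson. Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods. arXiv:1804.10243.
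2. K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM Control Optim. Calc. Var.*, 2013.
3. N. Boyd, G. Schiebinger and B. Recht. The alternating descent conditional gradient method for sparse inverse problems. *SIAM J. Optim.*, 2017.
4. A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. arXiv:1906.09919.
5. K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM Control Optim. Calc. Var.*, 2021.
6. K. Bredies, M. Carioni, S. Fanzon and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.
7. Q. Denoyelle, V. Duval, G. Peyré and E. Soubies. The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy. *Inverse Problems*, 2020.
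8. J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378.
9. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.
10. C. Poon and G. Peyré. Multi-dimensional sparse super-resolution. arXiv:1709.03157.
11. V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.
12. S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
13. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
14. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
15. G. Pólya and I. J. Schoenberg. Remarks on de la Vallée Poussin means and convex conformal maps of the circle. *Pacific J. Math.*, 1958.
16. B. Reznick. On the length of binary forms. In *Quadratic and Higher Degree Forms*, Springer, 2013.

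## Appendix A. Preliminaries

Unless stated otherwise, positive constants $c,C$ depend only on $\Phi$ and $\dot x$. We drop the index $l$ when possible.

Let $\mathcal H$ be the finite-dimensional space with reproducing kernel $K(s,t)=\operatorname{Re}\langle\Phi(s),\Phi(t)\rangle$. For the Fourier dictionary, $\mathcal H$ consists of the real trigonometric polynomials of degree at most $n$ in each variable, with the mean-square inner product. Put $\rho=\sqrt{2v}$, which is nonincreasing in $l$. Then

$$
\|q\|=\rho,\qquad\langle q,f\rangle=\int f\,d(x-\dot x)\quad(f\in\mathcal H). \tag{6}
$$

Optimality of $x$ gives

$$
q+\alpha\ge0\ \text{ on }S,\qquad q+\alpha=0\ \text{ on }\operatorname{supp}x,\qquad\alpha(1-\|x\|_{TV})=0 .
$$

Hence $\rho^2=-\alpha-\int q\,d\dot x\le g\|\dot x\|_{TV}$, and the algorithm stops exactly when $\rho=0$. Otherwise we define

$$
\sigma=\sqrt{g/\rho}\ \ge\sqrt\rho .
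$$

**Lemma 6.** *For each $\sigma_0>0$, the number of iterations with $\sigma_l>\sigma_0$ is bounded in terms of $\Phi$ and $\sigma_0$.*

*Proof.* The function $q+\alpha$ is $C\rho$-Lipschitz, nonnegative on $T^l$, and at most $-g/2$ at $t^{l+1}$. So $\operatorname{dist}(t^{l+1},T^l)\ge c\sigma_l^2$. The claim follows from compactness of $\mathbb I$. ∎

On $\mathbb T$, the function $F=q+\alpha+g$ is nonnegative and $|F''|\le C\rho$. Taylor's formula gives $|F'|^2\le C\rho F$, so $\sqrt F$ is $C\sqrt\rho$-Lipschitz. Consequently,

$$
\operatorname{dist}(t^{l+1},T^l)\ge c\sigma,\qquad |q'|\le C\rho\sigma\ \text{ wherever }q+\alpha\le0 . \tag{7}
$$

For the same reason, the random search draws from an interval of length at least $c\sqrt{\epsilon_l}\,\sigma_l$.

In all our settings there is $W\in\mathcal H$ comparable to $\operatorname{dist}(\cdot,\tau)^2$. For the Fourier dictionary take $W=\prod_i\sum_{j\le d}\sin^2((t_j-\tau_{ij})/2)$, and for a clean $\tau$ take $W=Q_1$. By (6),

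$$
\int W\,dx\le C\rho . \tag{8}
$$

In dimension one, $\mathcal H$ interpolates arbitrary values and first derivatives on $\tau$. Fix small disjoint intervals $U_i$ around the $\tau_i$. Applying (6) to the interpolants and using (8) gives

$$
x(U_i)=a_i+O(\rho),\qquad\int_{U_i}(t-\tau_i)\,dx=O(\rho). \tag{9}
$$

In particular, $\rho=0$ forces $x=\dot x$, and for small $\rho$ there is a point of $\operatorname{supp}x$ within $C\sqrt\rho$ of each $\tau_i$. For small $\rho$ we also have $\|x\|_{TV}<1$, hence $\alpha=0$. For the Fourier dictionary in any dimension, this last fact follows from (6) with $f=1$.

A *limit pair* $(Q,\omega)$ is a limit of $(q/\rho,\,Wx/\rho)$, with weak convergence of measures, along iterates with $\sigma\to0$. The iterates may come from different runs. By (8), every such sequence has a convergent subsequence. Every limit pair satisfies

$$
\|Q\|=1,\quad Q\ge0,\quad Q|_\tau=0,\quad\int Q\,d\omega=0,\quad\langle Q,f\rangle=\int\frac fW\,d\omega , \tag{10}
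$$

where the last identity holds for all $f\in\mathcal H$ such that $f/W$ extends continuously. These properties follow from $q/\rho\ge-\sigma^2$, from $\int q\,d\dot x=-\rho^2$, from $q=0$ on $\operatorname{supp}x$, and from (6).

## Appendix B. Proof of Theorem 1

Let $(Q,\omega)$ be a limit pair, and suppose that $\operatorname{supp}\omega\setminus\tau$ has fewer than $J$ points. By counting dimensions, there is a complex trigonometric polynomial $h\neq0$ with frequencies in $\{0,\dots,n\}^d$ that vanishes at these points and vanishes together with its gradient on $\tau$.

Then $f=|h|^2\in\mathcal H$, and $f/W$ is continuous and zero on $\operatorname{supp}\omega$. By (10), $\langle Q,f\rangle=0$. This is impossible, because $Qf$ is a nonzero, nonnegative trigonometric polynomial. So $\omega$ has at least $J$ support points off $\tau$.

It follows that there are $c,\sigma_0>0$ such that the conclusion of the theorem holds whenever $\sigma\le\sigma_0$. Otherwise, counterexamples with $c=\sigma_0=1/j$ would have a subsequence converging to a limit pair. Small balls around $J$ support points of $\omega$ off $\tau$ would then give a contradiction. Lemma 6 completes the proof. ∎

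## Appendix C. Motion of the Quadrature Nodes

Let $k\ge2$ and $n\ge6k$. The measure $\omega_u$ in (4) is unique, since it is supported on a given set of at most $N+k\le2N+1$ points. Both $R_u$ and $\nu_u$ are homogeneous of degree one in $u$. In algebraic coordinates on the circle, they are semialgebraic in $(\tau,u)$.

We use the following standard facts [14]:

- A semialgebraic set with empty interior has measure zero.
- A semialgebraic function is analytic outside such a set.
- The fibers of a semialgebraic family split into a bounded number of cells.
- If $X$ is compact, $Z\subset X$ is closed and nonempty, both are semialgebraic, and $\kappa$ is a positive continuous semialgebraic function on $X\setminus Z$, then $\kappa\ge c\operatorname{dist}(\cdot,Z)^C$ (Łojasiewicz's inequality).

For fixed $\tau$, there is therefore a closed null semialgebraic cone outside which the zeros of $R_u$ are locally analytic functions of $u$, with constant orders and with $\nu_u$-masses of constant sign.

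Let $u>0$ lie outside this cone, with $\sum_ju_j=1$. A zero $s$ of $R_u$ is *$(i,\eta)$-mobile* if

$$
R_u''(s)\ge\eta,\qquad\nu_u(\{s\})\ge\eta,\qquad|\partial s/\partial u_i|\ge\eta .
$$

We call $u$ *$\eta$-regular* if $R_u\ge\eta$ on $\tau$ and $R_u$ has an $(i,\eta)$-mobile zero for every $i$. Both notions extend to other $u>0$ by normalization.

**Lemma 7.** *For almost every $\tau$, the points of the unit simplex that are not $\eta$-regular have measure at most $C\eta^c$.*

*Proof.* **Step 1: for almost every $(\tau,u)$, $R_u$ is positive on $\tau$.**

Otherwise $R_u(\tau_i)=0$ on an open set of $(\tau,u)$, for some $i$. Fix all the numbers $b_j=u_j/W''(\tau_j)$ and all $\tau_j$ with $j\ne i$, and let $\vartheta=\tau_i$ vary in a short interval. The polynomial $Q_\vartheta=WR_u$ vanishes to order at least four at $\vartheta$, and (4) gives

$$
\|Q_\vartheta\|^2=\sum_{j\ne i}b_jQ_\vartheta''(\tau_j).
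$$

After shrinking the interval, we may assume by semialgebraicity that the zeros of $Q_\vartheta$ off $\tau$ stay a fixed distance from $\tau$.

Let $f=Q_{\vartheta'}$ and $\beta=|\vartheta-\vartheta'|$. Since $f\ge0$ has a zero of order at least four at $\vartheta'$, we have

$$
f(\vartheta),\,f'(\vartheta)=O(\beta^3),\qquad f''(\vartheta)\ge-O(\beta^3).
$$

Take $W$ and $\omega_u$ corresponding to $\vartheta$. Hermite interpolation gives $f=Wp+O(\beta^3)$ in $\mathcal H$, with $p\in\mathcal T_N$. At every atom of $\omega_u$ we have $p\ge-O(\beta^3)$. Also $p(\tau_j)=f''(\tau_j)/W''(\tau_j)+O(\beta^3)$. By (4),

$$
\langle Q_\vartheta,Q_{\vartheta'}\rangle\ge\|Q_{\vartheta'}\|^2-O(\beta^3).
$$

Adding the symmetric inequality yields $\|Q_\vartheta-Q_{\vartheta'}\|^2=O(\beta^3)$. So $Q_\vartheta$ does not depend on $\vartheta$. It then vanishes on an interval, which is a contradiction.

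**Step 2: a further null set of locations.**

Let $\mathcal P_D$ be the space of real binary forms of degree $D$, evaluated at $(\cos\frac t2,\sin\frac t2)$. Thus $\mathcal P_{2N}=\mathcal T_N$. Put $A=\prod_j\psi_{\tau_j}$.

For $\tau\in\mathbb R^k$, with coincidences allowed, let $Y_{D,\tau}$ minimize $\int Y^4\psi_{\tau_1}^2A^2\,dt$ over $Y\in\mathcal P_D$ with $Y(\tau_1)=1$. The objective is coercive and convex, with positive definite Hessian at every $Y\ne0$. So the minimizer is unique and analytic in $\tau$. Its value at $\tau_2$ is $1$ when $\tau_2=\tau_1$. Hence, for almost every $\tau$,

$$
Y_{D,\tau}(\tau_2)\ne0\quad\text{for all }D . \tag{11}
$$

**Step 3: some nondegenerate node moves.**

Fix $\tau$ satisfying (11) and such that $R_u>0$ on $\tau$ for almost every $u$. Work in a ball of such $u$ on which the zeros are analytic as above. Among the atoms of $\nu_u$, let $J_1$ be zeros of $R_u$ of order two, and let $J_2$ be zeros of higher order. The node count and the degree give

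$$
J_1+J_2\ge N+1-k,\qquad J_1+2J_2\le N .
$$

Thus $J_2\le k-1$ and $J_1\ge N+2-2k$. Since $N\ge5k$,

$$
k+J_1+2J_2\le2J_1+1 . \tag{12}
$$

Suppose that none of the $J_1$ atoms depends on $u_i$ in this ball. Take $u\neq\hat u$ in the ball that differ only in coordinate $i$, and write $\omega=\omega_u$ and $\hat\omega=\omega_{\hat u}$. Factor the binary forms as

$$
R_u=HF,\qquad R_{\hat u}=H\hat F,
$$

where $H\in\mathcal P_{2h}$ and $F,\hat F\in\mathcal P_{2e}$ are nonnegative, $F$ and $\hat F$ are coprime, and $h+e=N$. Then $h\ge J_1$.

For $X\in\mathcal P_{2h}$, identity (4) gives

$$
\int X\hat F\,d\omega=\langle HF,X\hat F\rangle_W=\int XF\,d\hat\omega .
$$

So the signed measure $\hat F\omega-F\hat\omega$ annihilates $\mathcal T_h$. By (12) it has at most $2h+1$ atoms, and therefore

$$
\hat F\omega=F\hat\omega .
$$

Evaluating this on $\tau$ shows that $F-\hat F$ vanishes at $\tau_j$ for $j\ne i$, but not at $\tau_i$. Hence $2e\ge k-1$.

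Next, put $\mu=(\omega+\hat\omega)/(F+\hat F)$. Then $\omega=F\mu$ and $\hat\omega=\hat F\mu$. Every atom of $\mu$ off $\tau$ is thus a zero of $H$, so $\mu$ has at most $k+h$ atoms. By coprimality, $F\mathcal P_{2N}+\hat F\mathcal P_{2N}=\mathcal P_{2N+2e}$. So by (4), $\mu$ is a quadrature for $HW^2$ that is exact on $\mathcal T_{N+e}$. The node count gives $k+h\ge N+e+1$, that is, $k\ge2e+1$.

Equality therefore holds throughout. This means that $k=2e+1$ and $H=B^2$, where $B\in\mathcal P_h$ has $h$ distinct zeros off $\tau$. Applying the quadrature to $ABX$ gives

$$
\int B^3A^5X\,dt=0\qquad\text{for all }X\in\mathcal P_{h+k-2}.
$$

With $Y=AB/\psi_{\tau_1}$, this reads $\int Y^3(\psi_{\tau_1}X)\,\psi_{\tau_1}^2A^2\,dt=0$. It is the optimality condition of Step 2, so $Y/Y(\tau_1)=Y_{h+k-1,\tau}$. But $Y(\tau_2)=0$, which contradicts (11).

**Step 4: conclusion.**

Let $\kappa(u)$ be the supremum of the $\eta\le1$ for which $u$ is $\eta$-regular, or zero if there is none. This function is semialgebraic, and by Step 3 it is positive almost everywhere. It is thus positive and continuous outside a closed semialgebraic subset $Z$ of the simplex of lower dimension. The $r$-neighborhood of $Z$ has measure $O(r)$, so Łojasiewicz's inequality finishes the proof. ∎

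## Appendix D. Proof of Theorem 2

Fix $\tau$ as in Lemma 7, and put

$$
P=M/\epsilon_M,\qquad\Lambda=b\sqrt M\log P,
$$

where the constant $b$ is chosen at the end. We write $X\lesssim Y$ if $X\le P^CY$, and $X=O^*(Y)$ if $|X|\lesssim Y$. These exponents $C$ do not depend on $b$. We may assume that $M$ is large, so that $e^{-\Lambda}$ is smaller than every fixed power of $1/P$ that occurs below.

Let $\delta\le e^{-2\Lambda}$, and let $l^*$ be the first index with $\rho_{l^*}<e^{-2\Lambda}$. It suffices to show that $l^*\le M$ has probability $O(M^{-2})$. Call $l$ *late* if $l<\min(M,l^*)$ and $\rho_l\le e^{-\Lambda}$. At late times $\alpha=0$.

### D.1. The iterate tracks the nodes

Let $w_i^-$ and $w_i^+$ be the distances from $\tau_i$ to $S$ on its left and right, and define $u$ by (5).

**Lemma 8.** *Suppose that $\rho\le e^{-\Lambda}$ and that all $w_i^\pm\gtrsim\sqrt\rho$. Then all $w_i^\pm\lesssim\sqrt\rho$. If in addition $u$ is $\eta$-regular with $\eta\gtrsim1$, then every $(i,\eta)$-mobile zero $s$ of $R_u$ satisfies*

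$$
\operatorname{dist}(s,\tau)\gtrsim1,\qquad\operatorname{dist}(s,S)\lesssim\sigma+\rho^{1/8}.
$$

*Proof.* By (9), $\int_{U_i}|t-\tau_i|\,dx\gtrsim\sqrt\rho$, while the signed first moment is $O(\rho)$. So each side of $\tau_i$ contributes $\gtrsim\sqrt\rho$ to the absolute first moment. The second moment is $O(\rho)$ by (8). Hence the nearest atoms $z_i^-<\tau_i<z_i^+$ of $x$ lie within $O^*(\sqrt\rho)$ of $\tau_i$. This proves the first claim, and it gives $\rho\lesssim u_i\lesssim\rho$.

Since $q$ vanishes at these atoms, we can factor

$$
q=\tilde W\tilde R,\qquad \tilde W=\prod_i\psi_{z_i^-}\psi_{z_i^+}=W+O^*(\sqrt\rho),
$$

with $\tilde R\in\mathcal T_N$ and $\|\tilde R\|\le C\rho$. By (6),

$$
\langle\tilde R,p\rangle_W=\int pW\,dx+O^*(\rho^{3/2}\|p\|)\qquad(p\in\mathcal T_N). \tag{13}
$$

Put $r=\rho^{1/4}$ and $V_i=[\tau_i-r,\tau_i+r]$. By (8) and (9),

$$
x(V_i)=a_i+O(\rho/r^2),\qquad\int_{V_i}(t-\tau_i)\,dx=O(\rho/r).
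$$

Define

$$
e_i=\tfrac12W''(\tau_i)\int_{V_i}(t-\tau_i+w_i^-)(t-\tau_i-w_i^+)\,dx .
$$

The integrand is nonnegative on $S$, so $e_i\ge0$. Expanding it gives $\int_{V_i}W\,dx=u_i+e_i+O^*(\rho r)$, and in particular $e_i\lesssim\rho$.

Let $\nu$ be $\sum_ie_i\delta_{\tau_i}$ plus the restriction of $Wx$ to the complement of $\bigcup_iV_i$. With $E=\tilde R-R_u$, subtracting (4) from (13) gives

$$
\langle E,p\rangle_W=\int p\,d(\nu-\nu_u)+O^*(\rho r\|p\|). \tag{14}
$$

We now bound two integrals of $\tilde R$.

*First, $\int\tilde R\,d\nu\lesssim\rho^2r$.* The polynomial $\tilde R$ vanishes at every atom of $x$ other than the $z_i^\pm$, so only the terms $e_i\tilde R(\tau_i)$ matter. If $e_i>0$, then $x$ has an atom $z\in V_i$ other than $\tau_i-w_i^-$ and $\tau_i+w_i^+$. If $z\ne z_i^\pm$, then $\tilde R(z)=0$. Otherwise a point of $S$ lies strictly between $z_i^-$ and $z_i^+$. There $q\ge0$ and $\tilde W<0$, so $\tilde R\le0$. In both cases $\tilde R(\tau_i)\le C\rho r$.

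*Second, $-\int\tilde R\,d\nu_u\lesssim\rho^2\sigma^2$.* Regularity gives $R_u\gtrsim\rho$ on $\tau$, and $\|R_u\|\lesssim\rho$. So all zeros of $R_u$ are at distance $\gtrsim1$ from $\tau$. At these zeros $\tilde W\gtrsim1$, hence $-\tilde R\lesssim g=\rho\sigma^2$. The mass of $\nu_u$ is $\lesssim\rho$.

Taking $p=E$ in (14) and putting $\zeta^2=\sigma^2+r$, we obtain

$$
\|E\|_W^2+\int R_u\,d\nu\lesssim\rho^2\zeta^2 . \tag{15}
$$

Finally, take $p=R_u/\psi_s^2\ge0$. Then $\|p\|\lesssim\rho$, and mobility gives $\int p\,d\nu_u\gtrsim\rho^2$. By (14) and (15), either $\zeta\gtrsim1$ or $\int p\,d\nu\gtrsim\rho^2$. In the second case, the bound $\int\psi_s^2p\,d\nu\lesssim\rho^2\zeta^2$ shows that $\nu$ has an atom within $O^*(\zeta)$ of $s$. This atom belongs either to $S$ or to $\tau$, and the latter again forces $\zeta\gtrsim1$. In all cases $\operatorname{dist}(s,S)\lesssim\zeta$. ∎

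### D.2. Four likely events

Given the past, $t^{l+1}$ has density $\lesssim1/\sigma_l\le1/\sqrt{\rho_l}$ for $l<M$. For late $l$, say that step $l+1$ *refines spike $i$* if $t^{l+1}$ falls in the gap of $S^l$ that contains $\tau_i$. Other steps leave these gaps, and hence $u$, unchanged.

With the exponents chosen in the order listed, the following four statements hold together with probability $1-O(M^{-2})$.

**(a)** *For all $l<\min(M,l^*)$, we have $\operatorname{dist}(S^{l+1},\tau)\gtrsim\sqrt{\rho_l}$.*

The density bound and a union bound give this for each new point $t^{l+1}$. It extends to $S^{l+1}$ because $\rho_l$ is nonincreasing and $\delta\le e^{-\Lambda}\sqrt{\rho_l}$. By Lemma 8, at late times $\sqrt\rho\lesssim w_i^\pm\lesssim\sqrt\rho$.

**(b)** *For some fixed $\eta=P^{-C}$, the vector $u^l$ is $\eta$-regular at all late times.*

The $2k$ distances $w_i^\pm$ are of the form $|t^j-\tau_i|-\delta$ for $2k$ distinct indices $j\le l$. Fix these indices and a dyadic number $\varsigma\in[e^{-\Lambda}/2,1]$. There are $\lesssim1$ choices.

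Restricted to the event that $\rho_{j-1}\ge\varsigma^2$ for all these indices, the vector $(w_i^\pm/\varsigma)$ has joint density $\lesssim1$, by successive conditioning. If $\varsigma\le\sqrt{\rho_l}<2\varsigma$ and (a) holds, this vector lies in $[P^{-C},P^C]^{2k}$. By (5) and Lemma 7, the part of this box where $u$ is not $\eta$-regular has volume $\lesssim\eta^c$. A union bound proves (b).

**(c)** *If $l$ and $l+1$ are late and step $l+1$ refines spike $i$, then every $(i,\eta)$-mobile zero of $R_{u^{l+1}}$ is at distance $\gtrsim1$ from $T^l$.*

Condition on the past. Only $u_i$ changes. By (5) and (a), its new value divided by $\rho_l$ has density $\lesssim1$. Since $k\ge2$, the sum of the coordinates of $u/\rho_l$ stays between $P^{-C}$ and $P^C$.

As $u_i/\rho_l$ varies, the $(i,\eta)$-mobile zeros trace boundedly many points and monotone graphs, with slopes $\gtrsim1$ in absolute value. So such a zero lies within $\eta'$ of a given point with probability $\lesssim\eta'$. Take a union bound over $l$ and the points of $T^l$.

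**(d)** *For late $l$, the point $t^{l+1}$ is at distance $\gtrsim\sigma_l$ from every zero of $R_{u^l}$.*

There are at most $N$ zeros and they are determined by the past, so the density bound applies.

### D.3. Counting iterations

Assume (a)–(d), and suppose that $l^*\le M$.

*There are many refinements.* Let $D_l=\operatorname{dist}(S^l,\tau)$, and let $l_1$ be the first index with $\rho_{l_1}\le e^{-\Lambda}$. By (a), $D_{l_1}\gtrsim e^{-\Lambda/2}$. By (8) and (9), $D_l\le C\sqrt{\rho_l}$ for $l\ge l_1$, so $D_{l^*}\le Ce^{-\Lambda}$.

At late times $D_l$ changes only through refinements, and (a) gives $D_{l+1}\gtrsim\sqrt{\rho_l}\gtrsim D_l$. So there are at least $c\Lambda/\log P$ refinements.

*Consecutive refinements are far apart in time.* Suppose that steps $l+1$ and $l'+1$ are consecutive refinements, the first of spike $i$. Then $u^j$ is constant for $l+1\le j\le l'$. By (b), $R_{u^j}$ has an $(i,\eta)$-mobile zero $s$. Put $h_j=\operatorname{dist}(s,S^j)$.

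The point $t^{l+1}$ is within $O^*(\sqrt{\rho_l})$ of $\tau_i$. So (c) and Lemma 8 give $h_{l+1}\gtrsim1$.

At time $l'$, the search interval misses $S^{l'}$ and therefore lies inside the refined gap. So $q_{l'}$ attains its minimum in that gap. The gap has length $O^*(\sqrt{\rho_{l'}})$, and $q_{l'}\ge0$ at its ends. Since $|q_{l'}''|\le C\rho_{l'}$, it follows that $\sigma_{l'}\lesssim\sqrt{\rho_{l'}}$. Lemma 8 now gives $h_{l'}<e^{-\Lambda/10}$.

In between, as long as $h_j\ge e^{-\Lambda/10}$, Lemma 8 gives $\sigma_j\gtrsim h_j$. Then (d) gives $h_{j+1}\gtrsim h_j$. Hence $l'-l\ge c\Lambda/\log P$.

Combining the two counts yields

$$
M\ge c\,(\Lambda/\log P)^2=c\,b^2M,
$$

with $c$ independent of $b$. This is false for large $b$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 3

**Limit pairs are nondegenerate.** By (10), a limit pair has $Q=WR$ with $R\in\mathcal T_N$ nonnegative. The measure $\omega$ is a quadrature for $RW^2$, exact on $\mathcal T_N$ and supported on the zeros of $Q$. We claim that all zeros of $Q$ have order two if $\tau$ lies in a short enough arc.

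Otherwise take counterexamples in which all $\tau_i$ tend to one point $\vartheta$, and pass to a limit of $(R,\omega)$. The limiting $R$ is nonzero, and it either vanishes at $\vartheta$ or has a zero of order at least four. In both cases the limiting $Q$ has at most $N$ distinct zeros. This contradicts the node count and proves the claim.

Put $f_j=q_j/\rho_j$. By compactness, there are $c_0,\sigma_0>0$ such that, if $\sigma_j\le\sigma_0$,

$$
f_j''(t)\ge c_0\quad\text{whenever}\quad f_j(t)\le c_0 . \tag{16}
$$

Choose $U=\bigcup_iU_i$ small enough that $f_j\le c_0$ on $U$ for all such $j$. We may decrease $\sigma_0$ further without changing $U$. By Lemma 6, only boundedly many iterations have $\sigma_j>\sigma_0$.

Fix $l$ with $\rho_l>0$ and put $\Gamma=\log(2+1/\rho_l)$. We use the following packing bound: *for any point $z$, at most $O(\Gamma)$ indices $j<l$ satisfy $|t^{j+1}-z|\le C\sigma_j$.* Indeed, by (7) there are boundedly many for each dyadic range of $\sigma_j$, and $\sqrt{\rho_l}\le\sigma_j\le C$.

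**Insertions in $U$.** Suppose that $\sigma_j\le\sigma_0$ and $t^{j+1}\in U_i$. The function $f_j$ has a zero within $C\sqrt{\rho_j}\le C\sigma_j$ of $\tau_i$. By (7), $|f_j'|\le C\sigma_j$ both there and at $t^{j+1}$. So (16) gives $|t^{j+1}-\tau_i|\le C\sigma_j$. By the packing bound there are $O(\Gamma)$ insertions in $U$, which is the second claim of the theorem.

**Insertions outside $U$.** Consider a run of consecutive indices $j\le j'<l$ with $\sigma_j\le\sigma_0$ and $t^{j+1}\notin U$, ending at $j'$. By (6), optimality and (8),

$$
\|q_j-q_{j'}\|^2=-\int q_j\,dx^{j'}-\int q_{j'}\,dx^j\le g_j\,x^{j'}(\mathbb T\setminus U)\le C\rho_j^2\sigma_j^2 .
$$

Thus $\|f_j-f_{j'}\|\le C\sigma_j$. Together with (7), this gives $f_{j'}(t^{j+1})\le c_0$ and $|f_{j'}'(t^{j+1})|\le C\sigma_j$.

Following $f_{j'}$ downhill and using (16), we find that $t^{j+1}$ is within $C\sigma_j$ of one of its at most $n$ local minimizers. By the packing bound, the run has length $O(\Gamma)$.

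There are $O(\Gamma)$ maximal runs. So $l\le C\Gamma^2$, which is the first claim. ∎

## Appendix F. Proof of Theorem 4

If $f\in\mathcal H$ vanishes together with its derivative on $\tau$, then $\langle Q_i,f\rangle=f''(\tau_i)$. Given a limit pair, put

$$
Q^\circ=\sum_i\frac{\omega(\{\tau_i\})}{W''(\tau_i)}\,Q_i\ \ge0 .
$$

Applying (10) with $f=Q-Q^\circ$ gives

$$
\|Q-Q^\circ\|^2=\int_{\mathbb I\setminus\tau}\frac{Q-Q^\circ}W\,d\omega\le0 .
$$

So $Q$ is a nonnegative combination of the $Q_i$. By compactness, for small fixed intervals $U_i$ and all sufficiently small $\sigma$, the function $q$ is positive outside their interiors and satisfies $q''\ge c\rho$ on them. It has at most two zeros in each $U_i$. Part 1 follows from Lemma 6.

Now consider an iteration with small $\sigma$. The new point $t$ lies between the two zeros $z^-<z^+$ of $q$ in some $U_i$. Their distance $w$ is comparable to $\sigma$, and $q''$ is constant between them up to a factor $1+O(\sigma)$. Fix $\theta'$ strictly between $(1+\sqrt{\epsilon_0})/2$ and $\theta$. Comparing $q$ with a parabola and using (2), we get for small $\sigma$

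$$
\min(t-z^-,\,z^+-t)\ge(1-\theta')w . \tag{17}
$$

The barycenter of $x$ on $U_i$ lies in $[z^-,z^+]$. By (9), $\tau_i$ is within $C\rho=O(\sigma w)$ of this interval.

Suppose that $t>\tau_i$, and let $t'>\tau_i$ be an earlier point in $U_i$. Since $q(t')\ge0$, there are two cases.

- If $t'\ge z^+$, then (17) and $z^+-\tau_i\le(1+O(\sigma))w$ give $t-\tau_i\le\theta(t'-\tau_i)$.
- If $t'\le z^-$, then $t'-\tau_i=O(\sigma w)$, and (17) gives $t'-\tau_i\le\theta(t-\tau_i)$.

The same holds on the left of $\tau_i$. Discard the boundedly many points inserted when $\sigma$ is not small. The distances from $\tau_i$ of the remaining points on one side then differ pairwise by a factor of at least $1/\theta$.

By (17), the remaining points among $t^1,\dots,t^l$ are also separated from each other by $D=\max(c\sqrt{\rho_l},\delta)$. So only boundedly many lie within $D$ of $\tau$. For $0<D<1$ it follows that

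$$
l\le\frac{2k\log(1/D)}{\log(1/\theta)}+C,
$$

and for $D\ge1$ the index $l$ is bounded. Parts 2 and 3 follow. ∎

## Appendix G. Proof of Proposition 5

Both dictionaries are extended Chebyshev systems of dimension at least $2k+1$. So the required vectors are independent, and $Q_i\ne0$. The function $Q_i$ is a linear combination of the $2k+1$ functions

$$
K(\cdot,\tau_j),\quad\partial_2K(\cdot,\tau_j)\quad(j\le k),\qquad\partial_2^2K(\cdot,\tau_i).
$$

It has a zero of order at least two at each $\tau_j$, and $Q_i''(\tau_i)=\|Q_i\|^2>0$. It therefore suffices to show that $Q_i$ has at most $2k$ zeros, counted with multiplicity.

**Gaussian dictionary.** The Gaussian kernel is extended totally positive [13]. That is, all its minors at ordered points are positive, where repeated points stand for successive derivatives. By the Cauchy–Binet formula, the same holds for the minors of order at most $m$ of

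$$
K(s,t)=\sum_j\phi(s-s_j)\phi(t-s_j).
$$

If $Q_i$ had $2k+1$ zeros, one such minor would vanish.

**Binomial weights.** Here $K(s,t)=(2\cos\frac{s-t}2)^D$ with $D=2n$. Let $\ell_j(t)=\cos\frac{t-\tau_j}2$, viewed as a linear binary form. Then

$$
Q_i=\sum_j\ell_j^{\,D-m_j+1}G_j ,
$$

where absent terms are omitted, each $G_j$ is a form of degree $m_j-1\ge0$ not divisible by $\ell_j$, and $\sum_jm_j\le2k+1\le D+1$.

If only one term is present, then $Q_i$ is a multiple of $\ell_i^{D-2}\psi_{\tau_i}^2$. It vanishes only at $\tau_i$ and its antipode, which the hypothesis excludes.

Otherwise, differentiate the form in the direction annihilated by one $\ell_j$. This lowers $D$ and $m_j$ by one and preserves the other $m_{j'}$. By Rolle's theorem, it lowers the number of real projective zeros by at most one.

After $\sum_jm_j-2$ suitable differentiations we reach a form $\gamma\ell^{D'}+\gamma'(\ell')^{D'}$, with $\ell,\ell'$ independent, $\gamma\gamma'\ne0$ and $D'\ge1$. Such a form has at most two real zeros. So $Q_i$ has at most $\sum_jm_j\le2k+1$ zeros. Their number is even because $2n$ is even, so it is at most $2k$. ∎
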